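\documentclass[a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\allowdisplaybreaks

\begin{document}
\title{A Short Proof of the Rate-Dependent Asymptotics\\ of Channel Polarization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $W$ be a binary-input memoryless symmetric channel with capacity strictly
between $0$ and $1$, and let $\{Z_n\}$ be its Bhattacharyya process under a
polarizing binary $\ell\times\ell$ kernel. Hassani, Mori, Tanaka and Urbanke
determined, for each fixed rate, the term of order $\sqrt n$ in the double
exponent with which $Z_n$ approaches $0$ or $1$. We give a shorter proof of
their theorem. Like the original, it starts from almost sure polarization and
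from one-step bounds in terms of partial distances. We observe that
$-\log Z_n$, divided by the product of the partial distances met so far, is
non-increasing, and that its limit is almost surely positive on the event
$Z_n\to0$. The central limit theorem then gives the result, with no
bootstrapping, no prior estimate of the speed of polarization, and no separate
converse. We also rederive their lower bound on the MAP error probability,
using only the one-dimensional central limit theorem.
\end{abstract}

\section{Introduction}

\subsection{Polar Codes}
\IEEEPARstart{P}{olar} codes are Ar{\i}kan's construction~\cite{Ari09} for
reaching the capacity of a binary-input memoryless symmetric (BMS) channel at
low complexity. A polar code of length $N=\ell^n$ is spanned by certain rows of
the Kronecker power $G^{\otimes n}$ of an $\ell\times\ell$ matrix $G$ over
$\mathrm{GF}(2)$, the kernel. Throughout, $G$ is
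\emph{polarizing}~\cite{KSU}: it is invertible and cannot be made upper
triangular by permuting its columns. We write $g_0,\dots,g_{\ell-1}$ for its
rows and $|v|$ for the Hamming weight of a vector $v$.

\subsection{Channel Polarization}
Consider a BMS channel $W$ with capacity $I(W)$ and Bhattacharyya parameter
$Z(W)=\sum_y\sqrt{W(y|0)W(y|1)}$. The least error probability $P_e(W)$ in
guessing a uniform input bit from the output obeys the standard
bounds~\cite[Chapter 4]{RiU08}
\begin{equation}\label{eq:PeZ}
\tfrac12\Bigl(1-\sqrt{1-Z(W)^2}\Bigr)\le P_e(W)\le\tfrac12Z(W).
\end{equation}

Let $U=(U_0,\dots,U_{\ell-1})$ be uniform on $\{0,1\}^\ell$, send $C=UG$
through $\ell$ independent copies of $W$, and call the received vector $Y$.
For $0\le i<\ell$, the channel from $U_i$ to $(Y,U_0,\dots,U_{i-1})$ is again
a BMS channel, denoted by $W^i$. Repeating this splitting $n$ times produces
one channel $(\cdots(W^{b_0})^{b_1}\cdots)^{b_{n-1}}$ for each string
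$(b_0,\dots,b_{n-1})\in\{0,\dots,\ell-1\}^n$. The string also labels a row of
$G^{\otimes n}$, a Kronecker product of $g_{b_0},\dots,g_{b_{n-1}}$, whose
weight is $\prod_k|g_{b_k}|$. The polar code of rate $R$ is spanned by the
$\lceil NR\rceil$ rows whose channels have the smallest Bhattacharyya
parameters.

\subsection{Problem Formulation and Relevant Work}
To count the channels of a given quality, one draws the string at random. Let
$B_0,B_1,\dots$ be independent and uniform on $\{0,\dots,\ell-1\}$, and put
\[
W_0=W,\qquad W_{n+1}=W_n^{B_n},\qquad Z_n=Z(W_n).
\]
The problem is to find the asymptotics of $\PP(Z_n\le z)$ for $z$ very close
to $0$ or to $1$. The answer involves the following quantities.

\begin{definition}[Partial Distances]
Let $M$ be an invertible binary matrix with rows $m_0,\dots,m_{\ell-1}$. Its
\emph{partial distance} $D_i(M)\ge1$ is the least weight in the coset
$m_i+\langle m_{i+1},\dots,m_{\ell-1}\rangle$, where $\langle\cdot\rangle$
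denotes linear span. We write $E(M)$ and $V(M)$ for the mean and the variance
of $\log_\ell D_{B_0}(M)$.
\end{definition}

Ar{\i}kan and Telatar~\cite{AT09} for $\ell=2$, and Korada,
\c{S}a\c{s}o\u{g}lu and Urbanke~\cite{KSU} in general, showed that
$\log_\ell(-\log Z_n)=nE(G)+o(n)$ for a typical good channel. Tal~\cite{Tal17}
later gave a simple proof of the direct part of this first-order result. The
next term has order $\sqrt n$ and depends on the rate. It was found by Tanaka
and Mori~\cite{TM10} and by Hassani and Urbanke~\cite{HU10}, and the four
authors proved it for general kernels in~\cite{HMTU}. Theirs is the shortest
proof that we know of. It has three stages: the first-order
result~\cite[Theorem 10]{HMTU}, a lower bound obtained by restarting the
process at a time of order $\log n$~\cite[Lemma 6]{HMTU}, and a matching upper
bound obtained from three successive limits~\cite[Lemma 7]{HMTU}. Tal's
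argument can be substituted for the first stage only.

Here the three stages are replaced by one telescoping sum, followed by the
central limit theorem. The closest precedent is~\cite[Lemma 6]{HU10}. There,
for $\ell=2$, the product of the partial distances is factored out of a
comparison process, and the remaining series is bounded through a
decomposition into runs and an exponential moment. That bound is then combined
with a quantitative polarization estimate and a separate converse. We work
with the process itself, pass to the monotone limit, and bound the mean of the
tail of the series. The device of dividing a logarithm by a product of degrees
and telescoping is borrowed from the construction of the Green's function in
polynomial dynamics~\cite{Mil06,FS91}. The form of the central limit theorem
that we use is R\'enyi's~\cite{Ren58}. Near $z=1$ we follow Mori and
Tanaka~\cite[Section VII]{MT14} in using total variation and a Fourier
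expansion.

Section~\ref{sec:results} states the theorems and Section~\ref{sec:proof}
proves them. The Appendix verifies the one-step bound for total variation.
Logarithms without a subscript are binary.

\section{Main Results}\label{sec:results}

\begin{theorem}[{cf.\ \cite[Theorem 3]{HMTU}}]\label{thm:main}
Let $G$ be a polarizing $\ell\times\ell$ kernel, let $W$ be a BMS channel with
$0<I(W)<1$, and let $f(n)=o(\sqrt n)$. Denote by $Q(t)$ the probability that a
standard Gaussian variable exceeds $t$.
\begin{enumerate}
\item If $0<R<I(W)$, then
\[
\lim_{n\to\infty}\PP\left(Z_n\le
2^{-\ell^{\,nE(G)+\sqrt{nV(G)}\,Q^{-1}\left(\frac{R}{I(W)}\right)+f(n)}}
\right)=R.
\]
\item If $0<R'<1-I(W)$ and $H=[g_{\ell-1}^{\rm T},\dots,g_0^{\rm T}]^{-1}$, then
\[
\lim_{n\to\infty}\PP\left(Z_n\ge1-
2^{-\ell^{\,nE(H)+\sqrt{nV(H)}\,Q^{-1}\left(\frac{R'}{1-I(W)}\right)+f(n)}}
\right)=R'.
\]
\end{enumerate}
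\end{theorem}

\emph{Discussion:} The condition $0<I(W)<1$ is equivalent to $0<Z(W)<1$. It is
implicit in~\cite{HMTU}, where the processes take values in $(0,1)$, and it
cannot be dropped, because otherwise $Z_n$ is identically $0$ or identically
$1$. The second part is stated in~\cite{HMTU} under a monotonicity assumption
on the partial distances of $H$. The use of total variation, as
in~\cite{MT14}, makes that assumption unnecessary.

\begin{theorem}[{cf.\ \cite[Theorem 4]{HMTU}}]\label{thm:map}
Let $G$ and $W$ be as in Theorem~\ref{thm:main}, let $0<R<I(W)$, and let
$E_w(G)$ and $V_w(G)$ be the mean and the variance of $\log_\ell|g_{B_0}|$.
Under maximum a-posteriori (MAP) decoding, the block error probability of the
polar code of length $N=\ell^n$ and rate $R$ obeys
\[
\log_\ell\bigl(-\log\PP_e^{\rm MAP}(N,R)\bigr)\le
nE_w(G)+\sqrt{nV_w(G)}\,Q^{-1}\left(\frac{R}{I(W)}\right)+o(\sqrt n).
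\]
\end{theorem}

\emph{Discussion:} In~\cite{HMTU} this is obtained by running the proof of
Theorem~\ref{thm:main} again with a two-dimensional central limit theorem. The
proof below uses no information on the speed of polarization.

\section{Proof of the Main Results}\label{sec:proof}

\subsection{Preliminaries}
All events and random variables in this section belong to the probability
space generated by $\{B_n\}$. Besides~\eqref{eq:PeZ}, we quote two facts about
channels, both of which are also quoted in~\cite{HMTU}. They hold for every BMS
channel $W$ and every polarizing $G$. The first is the qualitative
polarization theorem~\cite[Lemma 6 and proof of Theorem 4]{KSU}:
\begin{equation}\label{eq:pol}
\PP(Z_n\to0)=I(W),\qquad \PP(Z_n\to1)=1-I(W).
\end{equation}
The second is the one-step bound~\cite[Lemma 13]{KSU}
\begin{equation}\label{eq:stepZ}
Z(W)^{D_i(G)}\le Z(W^i)\le2^\ell Z(W)^{D_i(G)}.
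\end{equation}
For the total variation parameter $T(W)=1-2P_e(W)\in[0,1]$, the
bounds~\eqref{eq:PeZ} give
\begin{equation}\label{eq:TZ}
\tfrac12T(W)^2\le1-Z(W)\le T(W).
\end{equation}
The counterpart of~\eqref{eq:stepZ}, proved in the Appendix, is
\begin{equation}\label{eq:stepT}
T(W)^{D_{\ell-1-i}(H)}\le T(W^i)\le2^\ell\,T(W)^{D_{\ell-1-i}(H)}.
\end{equation}

We also note that $V(G)$ and $V(H)$ are positive. Every invertible matrix has
$D_0=1$, since the complement of a hyperplane contains a unit vector. If all
$D_i(G)$ were $1$, then by downward induction every space
$\langle g_i,\dots,g_{\ell-1}\rangle$ would be spanned by unit vectors, and a
column permutation would make $G$ upper triangular. If all $D_i(H)$ were $1$,
the same would follow, because $\langle g_i,\dots,g_{\ell-1}\rangle$ is the
orthogonal complement of the span of the last $i$ rows of $H$.

\subsection{Proof of Theorem~\ref{thm:main}}
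The idea is as follows. By~\eqref{eq:stepZ}, each step multiplies $-\log Z_n$
by a partial distance and then subtracts a bounded amount. After division by
the product of the multipliers, only the subtractions remain, and they shrink
geometrically on average. We carry this out for a class of processes that
covers both parts of the theorem.

\begin{definition}\label{def:proc}
Let $s\colon\{0,\dots,\ell-1\}\to[1,\infty)$ be non-constant. Put $S_n=s(B_n)$
and $\Pi_n=S_0\cdots S_{n-1}$, with $\Pi_0=1$. Let $\mu>0$ and $\sigma^2>0$ be
the mean and the variance of $\log_\ell S_0$, and put
\[
\xi_n=\frac{\log_\ell\Pi_n-n\mu}{\sigma\sqrt n}
=\sum_{k=0}^{n-1}\frac{\log_\ell S_k-\mu}{\sigma\sqrt n}.
\]
A process $\{X_n\}$ with values in $(0,1]$ is \emph{driven by} $s$ if, for some
constant $c\ge1$ and all $n$,
\begin{equation}\label{eq:step}
X_n^{S_n}\le X_{n+1}\le cX_n^{S_n}.
\end{equation}
For such a process we write $L_n=-\log X_n\ge0$.
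\end{definition}

We shall show that every process driven by $s$ satisfies, for all real $t$ and
all $f(n)=o(\sqrt n)$,
\begin{equation}\label{eq:goal}
\lim_{n\to\infty}\PP(L_n\ge y_n)=\PP(X_n\to0)\,Q(t),
\qquad\text{where }y_n=\ell^{\,n\mu+t\sigma\sqrt n+f(n)}.
\end{equation}
The main step is the following lemma.

\begin{lemma}\label{lem:key}
If $\{X_n\}$ is driven by $s$, then $L_n/\Pi_n$ decreases to a finite limit
$\Lambda\ge0$, and $\EE[L_n-\Lambda\Pi_n]\le K$ for a constant $K$ and all $n$.
The events $\{\Lambda>0\}$ and $\{X_n\to0\}$ agree up to a null set.
\end{lemma}
\begin{IEEEproof}
Take logarithms in~\eqref{eq:step} and divide by $\Pi_{n+1}$ to get
\[
0\le\frac{L_n}{\Pi_n}-\frac{L_{n+1}}{\Pi_{n+1}}\le\frac{\log c}{\Pi_{n+1}}.
\]
Hence $L_n/\Pi_n$ decreases to some $\Lambda\ge0$. Summing from $n$ to
infinity and multiplying by $\Pi_n$ gives
\begin{equation}\label{eq:tail}
0\le L_n-\Lambda\Pi_n\le\sum_{k=1}^\infty\frac{\log c}{S_n\cdots S_{n+k-1}}.
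\end{equation}
The right-hand side has mean $K=(\log c)\sum_{k\ge1}\rho^k<\infty$, where
$\rho=\EE[1/S_0]<1$.

Almost surely, $\Pi_n\to\infty$ by the law of large numbers, and
$\liminf_n(L_n-\Lambda\Pi_n)<\infty$ by Fatou's lemma. On such a sample path,
$\Lambda>0$ gives $L_n\ge\Lambda\Pi_n\to\infty$, whereas $\Lambda=0$ gives
$\liminf_nL_n<\infty$.
\end{IEEEproof}

The second lemma is the classical fact that conditioning on a fixed event does
not disturb the central limit theorem.

\begin{lemma}[R\'enyi~\cite{Ren58}]\label{lem:clt}
For every event $A$, every real $t$, and all random variables $\eta_n$ that
tend to $0$ almost surely,
\[
\lim_{n\to\infty}\PP\bigl(A\cap\{\xi_n+\eta_n\ge t\}\bigr)=\PP(A)\,Q(t).
\]
\end{lemma}
\begin{IEEEproof}
Suppose first that $A$ is determined by $B_0,\dots,B_{m-1}$. Deleting the first
$m$ summands of $\xi_n$ changes it by $o(1)$ and makes it independent of $A$,
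so the claim follows from the central limit theorem and Slutsky's lemma. Events
of this kind form an algebra that generates the $\sigma$-field. So for any $A$
and any $\epsilon>0$, one of them, $A'$, has
$\PP(A\mathbin{\triangle}A')<\epsilon$. Replacing $A$ by $A'$ changes both
probabilities in the claim by less than $\epsilon$, for every $n$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of~\eqref{eq:goal}]
Let $A=\{\Lambda>0\}$. Outside $A$ we have $L_n=L_n-\Lambda\Pi_n$, so Markov's
inequality gives $\PP(A^c\cap\{L_n\ge y_n\})\le K/y_n\to0$. On $A$, the
inequality $L_n\ge y_n$ is the same as $\xi_n+\eta_n\ge t$, where
\[
\eta_n=\frac{\log_\ell(L_n/\Pi_n)-f(n)}{\sigma\sqrt n},
\]
and $\eta_n\to0$ because $L_n/\Pi_n\to\Lambda\in(0,\infty)$. Set $\eta_n=0$
outside $A$. By Lemma~\ref{lem:clt}, $\PP(L_n\ge y_n)\to\PP(A)Q(t)$, and by
Lemma~\ref{lem:key}, $\PP(A)=\PP(X_n\to0)$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main}]
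1) By~\eqref{eq:stepZ} and $Z(W)>0$, the process $\{Z_n\}$ is positive and is
driven by $s(i)=D_i(G)$, for which $\mu=E(G)$ and $\sigma^2=V(G)$.
Apply~\eqref{eq:goal} with $t=Q^{-1}(R/I(W))$ and use~\eqref{eq:pol}.

2) Let $T_n=T(W_n)$. By~\eqref{eq:stepT} and $T(W)\ge1-Z(W)>0$, this process
is positive and is driven by $s(i)=D_{\ell-1-i}(H)$, for which $\mu=E(H)$ and
$\sigma^2=V(H)$. By~\eqref{eq:TZ} and~\eqref{eq:pol}, $\PP(T_n\to0)=1-I(W)$.
Take $t=Q^{-1}(R'/(1-I(W)))$. As soon as $y_n\ge3$, \eqref{eq:TZ} gives
\[
\PP(T_n\le2^{-y_n})\le\PP(Z_n\ge1-2^{-y_n})\le\PP(T_n\le2^{-y_n/3}).
\]
Dividing $y_n$ by $3$ only shifts $f(n)$ by a constant, so both outer terms
tend to $R'$ by~\eqref{eq:goal}.
\end{IEEEproof}

\emph{Remark:} The proof of~\cite[Lemma 6]{HMTU} unrolls the same recursion
between times $m$ and $n$, but in effect bounds each term of the series
in~\eqref{eq:tail} by $\log c$. The resulting loss $(n-m)\log c$ must be
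outweighed by $L_m$ at a time $m=o(\sqrt n)$, which is why the first-order
result is needed there. In~\eqref{eq:tail} the loss has bounded mean, and the
first-order result becomes a consequence of~\eqref{eq:goal} and~\eqref{eq:pol}
on letting $t\to\pm\infty$. Lemma~\ref{lem:key} also describes individual
paths: for almost every path with $Z_n\to0$,
\[
-\log Z_n=(\Lambda+o(1))\prod_{k=0}^{n-1}D_{B_k}(G),
\qquad 0<\Lambda\le-\log Z(W).
\]

\subsection{Proof of Theorem~\ref{thm:map}}
As in~\cite{HMTU}, we look for a selected row of small weight. Suppose that a
selected row has weight $w$, and reveal to the decoder the information bits of
all the other rows. The remaining bit is seen through $w$ independent uses of
$W$, a channel with Bhattacharyya parameter $Z(W)^w$. By~\eqref{eq:PeZ},
$\PP_e^{\rm MAP}(N,R)\ge Z(W)^{2w}/4$, and so
\begin{equation}\label{eq:weight}
\log_\ell\bigl(-\log\PP_e^{\rm MAP}(N,R)\bigr)\le
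\log_\ell w+\log_\ell\bigl(2-2\log Z(W)\bigr).
\end{equation}
If $V_w(G)=0$, every row has $\log_\ell w=nE_w(G)$, and the theorem follows.

Otherwise take $s(i)=|g_i|$ in Definition~\ref{def:proc}, so that $\Pi_n$ is
the weight of the row labeled $(B_0,\dots,B_{n-1})$. Let $\mathcal I_n$ be the
event that this row is selected, and let $A=\{Z_n\to0\}$. By~\eqref{eq:pol},
$\PP(Z_n\le1/2)\to I(W)>R$, so $\mathcal I_n\subseteq\{Z_n\le1/2\}$ for large
$n$. Since $Z_n\to1$ almost surely outside $A$, it follows that
$\PP(A\cap\mathcal I_n)\to R$. For any $t>Q^{-1}(R/I(W))$,
Lemma~\ref{lem:clt} gives
\[
\PP(A\cap\{\xi_n\ge t\})\to I(W)Q(t)<R.
\]
Hence for large $n$ some selected row has $\xi_n<t$, that is,
$\log_\ell w<nE_w(G)+t\sqrt{nV_w(G)}$. Insert this in~\eqref{eq:weight}. Since
$t$ may be arbitrarily close to $Q^{-1}(R/I(W))$, the theorem follows.
\hfill\IEEEQED

\appendix[Proof of the One-Step Bound for Total Variation]
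We prove~\eqref{eq:stepT}; see~\cite[Section VII]{MT14} for bounds of this
kind over finite fields. For a channel with uniform input bit $J$ and output
$O$, the parameter $1-2P_e$ equals
\begin{equation}\label{eq:dual}
\EE\bigl|\EE[(-1)^J\,|\,O]\bigr|=\max_{|\varphi|\le1}\EE[(-1)^J\varphi(O)].
\end{equation}
Let $U$, $C=UG$ and $Y$ be as in the definition of $W^i$. Since $G$ is
invertible, the pairs $(C_j,Y_j)$ are independent and each $C_j$ is uniform.
Thus $\EE[(-1)^{v\cdot C}\,|\,Y]=\prod_{j:v_j=1}\EE[(-1)^{C_j}\,|\,Y_j]$ for
every $v\in\{0,1\}^\ell$, and therefore
\begin{equation}\label{eq:parity}
\max_{|\psi|\le1}\EE[(-1)^{v\cdot C}\psi(Y)]=T(W)^{|v|}.
\end{equation}
The rows $h_0,\dots,h_{\ell-1}$ of $H$ satisfy $U_k=h_{\ell-1-k}\cdot C$. Write
$U'=(U_0,\dots,U_{i-1})$. For $a\in\{0,1\}^i$ we then have
\[
U_i+a\cdot U'=v_a\cdot C,\qquad
v_a=h_{\ell-1-i}+\sum_{k<i}a_kh_{\ell-1-k},
\]
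and $\min_a|v_a|=D_{\ell-1-i}(H)$ by the definition of partial distance.

Now apply~\eqref{eq:dual} with $J=U_i$ and $O=(Y,U')$. By~\eqref{eq:parity},
the functions $\varphi(y,u)=(-1)^{a\cdot u}\psi(y)$ show that
$T(W^i)\ge T(W)^{|v_a|}$ for every $a$, which is the lower bound. Conversely,
every $\varphi$ with $|\varphi|\le1$ has the expansion
\[
\varphi(y,u)=\sum_a(-1)^{a\cdot u}\psi_a(y),\qquad
\psi_a(y)=2^{-i}\sum_{u'}(-1)^{a\cdot u'}\varphi(y,u')\in[-1,1].
\]
By~\eqref{eq:parity} again,
$T(W^i)\le\sum_aT(W)^{|v_a|}\le2^i\,T(W)^{D_{\ell-1-i}(H)}$.
\hfill\IEEEQED

\begin{thebibliography}{12}
\bibitem{Ari09}
E.~Ar{\i}kan, ``Channel polarization: A method for constructing
capacity-achieving codes for symmetric binary-input memoryless channels,''
\emph{IEEE Trans. Inf. Theory}, vol.~55, no.~7, pp.~3051--3073, 2009.

\bibitem{KSU}
S.~B. Korada, E.~\c{S}a\c{s}o\u{g}lu, and R.~Urbanke, ``Polar codes:
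Characterization of exponent, bounds, and constructions,'' \emph{IEEE Trans.
Inf. Theory}, vol.~56, no.~12, pp.~6253--6264, 2010. Statement numbers refer to
arXiv:0901.0536.

\bibitem{RiU08}
T.~Richardson and R.~Urbanke, \emph{Modern Coding Theory}. Cambridge University
Press, 2008.

\bibitem{AT09}
E.~Ar{\i}kan and E.~Telatar, ``On the rate of channel polarization,'' in
\emph{Proc. IEEE Int. Symp. Inf. Theory}, 2009, pp.~1493--1495.

\bibitem{Tal17}
I.~Tal, ``A simple proof of fast polarization,'' arXiv:1704.07179, 2017.

\bibitem{TM10}
T.~Tanaka and R.~Mori, ``Refined rate of channel polarization,'' in \emph{Proc.
IEEE Int. Symp. Inf. Theory}, 2010; arXiv:1001.2067.

\bibitem{HU10}
S.~H. Hassani and R.~Urbanke, ``On the scaling of polar codes: I. The behavior
of polarized channels,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2010.
Statement numbers refer to arXiv:1001.2766.

\bibitem{HMTU}
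S.~H. Hassani, R.~Mori, T.~Tanaka, and R.~Urbanke, ``Rate-dependent analysis of
the asymptotic behavior of channel polarization,'' arXiv:1110.0194, Oct. 2011.

\bibitem{Mil06}
J.~Milnor, \emph{Dynamics in One Complex Variable}, 3rd~ed. Princeton
University Press, 2006.

\bibitem{FS91}
J.~E. Forn{\ae}ss and N.~Sibony, ``Random iterations of rational functions,''
\emph{Ergodic Theory Dynam. Systems}, vol.~11, pp.~687--708, 1991.

\bibitem{Ren58}
A.~R\'enyi, ``On mixing sequences of sets,'' \emph{Acta Math. Acad. Sci.
Hungar.}, vol.~9, pp.~215--228, 1958.

\bibitem{MT14}
R.~Mori and T.~Tanaka, ``Source and channel polarization over finite fields and
Reed--Solomon matrices,'' \emph{IEEE Trans. Inf. Theory}, vol.~60, no.~5,
pp.~2720--2736, 2014; arXiv:1211.5264.
\end{thebibliography}

\end{document}
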